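\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\KL}{KL}
\title[The Smallest Unsatisfiable Core]{The Smallest Unsatisfiable Core of Random $K$-SAT with Large Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
An unsatisfiable core of a formula is an unsatisfiable subset of its clauses. We determine the size of the smallest core of random $K$-SAT with $N$ variables and $\alpha N$ clauses, when $K$ is a large constant and $\alpha$ is a constant between $\alpha_0=2^K\ln2$ and $2^{\beta K^3}$, for any fixed $\beta<1$. With high probability this size is $\alpha_0(\alpha_0/\alpha)^{1/(K-1)}N$, up to a relative error exponentially small in $K$. Thus keeping the clauses inside a prescribed set of variables is nearly optimal among all ways of selecting clauses. At the satisfiability threshold, every core contains all but an exponentially small (in $K$) fraction of the formula. The order $K^3$ is best possible, since the law fails for $\alpha\ge2^{\beta K^3}$ with $\beta>2$. For every fixed $K\ge3$, if $\alpha\to\infty$ and $\alpha=o(N^{K-2})$, the smallest core has $N\alpha^{-1/(K-2)+o(1)}$ clauses. The main tool is a satisfiability criterion which, for large fixed $K$ and fixed density, holds for all subformulas simultaneously.
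\end{abstract}
\maketitle

\section{Introduction}
How much of an unsatisfiable random formula is needed for the contradiction? Clauses that are dispensable one at a time need not be dispensable together. On the other hand, there are exponentially many subformulas, and a carefully selected one might become unsatisfiable long before a typical one does.

Consider $\alpha N$ random clauses of width $K$ on $N$ variables. The clauses inside a prescribed set of $uN$ variables form a random formula of density $\alpha u^{K-1}$. By the first moment method, it is unsatisfiable once this density reaches $\alpha_0=2^K\ln2$. This gives an unsatisfiable subformula, or \emph{core}, with
\[
 M_*=\alpha_0\,(\alpha_0/\alpha)^{1/(K-1)}N
\]
clauses. For large fixed $K$, we prove that no selection does substantially better until $\log_2\alpha$ reaches order $K^3$, and that much smaller cores appear at that order.

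\subsection{Background and related work}
Liu and Zhao~\cite{LZ}, extending Fang et al.~\cite{FLL}, studied redundancy when the expected number of solutions has a positive finite limit. They showed that if unique satisfiability has probability bounded away from zero, which requires $K\ge\log_2N-O(1)$, then almost every clause of a typical uniquely satisfiable formula can be deleted on its own without changing the solution set. For fixed $K$, they showed that the same normalization gives an unsatisfiable formula with high probability. These results lead to the question studied here: how many clauses can be deleted at once?

Lower bounds on core size are the first step in the resolution lower bounds of Chv\'atal and Szemer\'edi~\cite{CS} and their successors~\cite{BKPS,BW}. They match each clause to a variable of its own and give $\Omega(N\alpha^{-1/(K-2)})$. A matching covers at most $N$ clauses, so near the threshold this bound falls short of $M_*$ by a factor of order $2^K$. The local lemma handles formulas in which each variable occurs $O(2^K/K)$ times, and hence $O(2^KN/K^2)$ clauses. That occurrence bound is tight for general formulas~\cite{GST}.

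Achlioptas and Peres~\cite{AP} located the satisfiability threshold at $\alpha_0-O(K)$, and Ding, Sly, and Sun~\cite{DSS} determined it for large $K$. These theorems apply to a subformula chosen without inspecting the clauses. Their failure probabilities do not allow a union bound over subformulas. A different adversary, who chooses signs rather than clauses, was studied by Castellana and Zdeborov\'a~\cite{CZ} with the cavity method.

\subsection{Results and proof strategy}
The main result is that the smallest core has $(1-2^{-\Omega(K)})M_*$ clauses for large fixed $K$ and fixed $\alpha\in[\alpha_0,2^{\beta K^3}]$, where $\beta<1$. The lower bound has three steps.

Section~\ref{sec:light} shows that every subformula somewhat smaller than $M_*$ is \emph{light}, meaning that its clauses admit weights satisfying a second moment inequality. Weighting assignments is an idea of~\cite{AP}. Here the weights must be adapted to a subformula with arbitrary degrees, and they are found by convex duality.

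Section~\ref{sec:almost} shows that every light subformula has an assignment violating few clauses. It uses the pinning lemma of~\cite{Mo,RT,CKPZ} and an entropy inequality related to the vertex--edge inequalities of Backhausz and Szegedy~\cite{BS}. The use of many nearly orthogonal samples to obtain uniform estimates is inspired by Subag~\cite{Su}.

Section~\ref{sec:exact} removes the remaining violations. It compares full clauses with shortened ones, an idea of Carenini~\cite{Ca} that was used in~\cite{OA,Pa} to pass from few violations to none in a typical formula. We need a counting version that survives a union bound over exponentially many subformulas. Section~\ref{sec:upper} gives the constructions.

\section{Model and main results}\label{sec:model}
\subsection{The ensemble and light subformulas}
The width $K\ge3$ is fixed. The formula $F$ has $M=\lfloor\alpha N\rfloor$ independent clauses, each a uniform ordered $K$-tuple of literals on distinct variables. The tuple of variables of a clause is its \emph{edge}, and $\cH=(e_1,\dots,e_M)$ is the edge list. Let $\core(F)$ be the least number of clauses in an unsatisfiable subformula, with $\core(F)=\infty$ if $F$ is satisfiable. Put
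\[
 p=2^{-K},\qquad \alpha_0=2^K\ln2,\qquad u=(\alpha_0/\alpha)^{1/(K-1)},\qquad M_*=\alpha_0uN=\alpha u^KN .
\]
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$.

For fixed $\alpha$, we estimate probabilities concerning $\cH$ with the edges independent and uniform in $[N]^K$. In that model, the event that no edge repeats a variable has probability bounded away from zero. High probability statements therefore transfer to $F$, and deterministic arguments may assume that there are no repetitions.

For $r\in[-1,1]$ let
\[
 I(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r)\ge r^2/2 .
\]
For a vector $r$ indexed by variables, $r_e$ is its restriction to the edge $e$.

\begin{definition}
A \emph{profile} is a probability vector $c=(c_S)$ on the sets $S\subseteq[K]$ with $|S|\ge4$, such that $c_S\le10p$ for all $S$. Put
\[
 \phi_c(r)=\sum_Sc_S^2\prod_{i\in S}r_i .
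\]
An edge list $G$ is \emph{$\eps$-light} if there are profiles $c^e$, $e\in G$, with
\begin{equation}\label{eq:light}
 \sum_{e\in G}\phi_{c^e}(r_e)\le(1-\eps)\sum_{v=1}^NI(r_v)\qquad\text{for all }r\in[0,1]^N .
\end{equation}
\end{definition}

\subsection{Statements}
\begin{theorem}[Core size]\label{thm:main}
Fix $\beta\in(0,1)$, $K\ge K_0(\beta)$, and $\alpha$ with $\alpha_0\le\alpha\le2^{\beta K^3}$. Then w.h.p.
\[
 \bigl(1-2^{-(1-\beta)K/10}\bigr)M_*\le\core(F)\le M_* .
\]
\end{theorem}

\begin{corollary}[Joint irredundancy]\label{cor:critical}
Fix a sufficiently large $K$ and let $M\le\alpha_0N$. Then w.h.p.\ deleting any set of more than $2^{-K/11}M$ clauses leaves a satisfiable formula.
\end{corollary}
The corollary covers the satisfiability threshold. It also covers the normalization $2^N(1-p)^M\to\lambda\in(0,\infty)$, where $F$ is unsatisfiable w.h.p.\ by~\cite{LZ}. Both lower bounds come from the next theorem, which allows any fixed density.

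\begin{theorem}[Simultaneous satisfiability]\label{thm:criterion}
There is an absolute constant $K_1$ such that, for fixed $K\ge K_1$, $\alpha>0$, and $\eps\in(0,1)$, w.h.p.\ every $\eps$-light sublist of $\cH$ is satisfiable, whatever the signs of its literals.
\end{theorem}

\begin{theorem}[Higher densities]\label{thm:dense}
\leavevmode
\begin{enumerate}
\item Fix $\beta>2$, a sufficiently large $K$, and $\alpha\ge2^{\beta K^3}$. Then w.h.p.\ $\core(F)\le C\,2^{-(\beta/2-1)K}M_*$, where $C$ is an absolute constant.
\item Fix $K\ge3$ and let $\alpha\to\infty$ with $\alpha=o(N^{K-2})$. There is a constant $C_K$ such that w.h.p.
\[
 C_K^{-1}\le\frac{\core(F)}{N\alpha^{-1/(K-2)}}\le\exp\bigl(C_K\sqrt{\ln\alpha}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Density & $\core(F)$ & Construction\\\midrule
$\alpha_0\le\alpha\le2^{\beta K^3}$, $\beta<1$ & $(1-2^{-\Omega(K)})M_*$ & Induced subformula\\[2pt]
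$\alpha\ge2^{\beta K^3}$, $\beta>2$ & At most $2^{-\Omega(K)}M_*$ & Pairs of clauses\\[2pt]
$\alpha\to\infty$, $\alpha=o(N^{K-2})$ & $N\alpha^{-1/(K-2)+o(1)}$ & Implication chains\\\bottomrule
\end{tabular}
\caption{The smallest core. In the first two rows $K$ is a large constant and $\alpha$ is fixed. The last row holds for every fixed $K\ge3$.}
\end{table}

\section{Small subformulas are light}\label{sec:light}
In this section $K$ is sufficiently large, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Each clause will charge its term in~\eqref{eq:light} to its variables. By duality, it suffices to bound the total cost of these charges for every system of prices on the variables.

\subsection{The cost of one clause}
For $\rho\in(0,\infty)^K$, let $g(\rho)$ be the geometric mean of the entries and let $\rho_{[1]}\le\rho_{[2]}$ be the two smallest. Put
\[
 f(\rho)=\min\bigl\{g(\rho),\,8\sqrt{\rho_{[1]}\rho_{[2]}}\bigr\}.
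\]

\begin{lemma}\label{lem:clause}
For every $\rho\in(0,\infty)^K$ there are a profile $c$ and numbers $a_i\ge0$ such that $\phi_c(r)\le\sum_ia_iI(r_i)$ on $[0,1]^K$ and
\[
 \sum_ia_i\rho_i\le(1+2^{-K/4})f(\rho)/\alpha_0 .
\]
\end{lemma}
\begin{proof}
Assume $\rho_1\le\dots\le\rho_K$ and $g(\rho)=1$. Suppose first that $8\sqrt{\rho_1\rho_2}\le1$. Let $c$ be uniform on the sets of size at least four that contain $\{1,2\}$. Then $c_S\le5p$, so
\[
 \phi_c(r)\le5p\,r_1r_2\le5p\bigl(\sqrt{\rho_2/\rho_1}\,I(r_1)+\sqrt{\rho_1/\rho_2}\,I(r_2)\bigr).
\]
The cost is $10p\sqrt{\rho_1\rho_2}\le f(\rho)/\alpha_0$.

Now suppose $\rho_1\rho_2>1/64$, so that $f(\rho)=1$. From $\rho_1\rho_2^{K-1}\le1$ we get $\rho_2\le2$, and hence $\rho_1\ge2^{-7}$. Thus $T=\{i:\rho_i>2^{K/2}\}$ has at most $14$ elements. Let $c$ be uniform on the sets of size at least $16$. Its common value is $p'=(1+O(K^{16}p))p$.

We use the following inequality, with $r\in[0,1]$ and $z=(1+r)/2$:
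\begin{equation}\label{eq:scalar}
 z^K\ln2\le I(r)+2^{-0.9K}.
\end{equation}
It is immediate for $z\le0.51$. For $0.51\le z\le1-K^{-1/2}$, the left side is at most $e^{-\sqrt K}$ and $I(r)$ is bounded away from zero. Otherwise put $y=1-z$ and use $I(r)\ge\ln2-y\ln(e/y)$. If $1/(20K)\le y\le K^{-1/2}$, then $z^K\le e^{-1/20}$ and $I(r)$ is close to $\ln2$. If $y\le1/(20K)$, then $1-z^K\ge0.9Ky$, and $y\ln(e/y)-0.9Ky\ln2$ has maximum $2^{-0.9K}$.

By the AM--GM inequality, $\prod_iz_i\le K^{-1}\sum_iz_i^K/\rho_i$. With~\eqref{eq:scalar} this gives
\[
 \phi_c(r)\le\frac{p'^2}p\prod_iz_i
 \le\frac{p'^2}{pK\ln2}\sum_i\frac{I(r_i)}{\rho_i}+O(2^{-1.9K}).
\]
Let $r_*=\max_{i\notin T}r_i$. If $r_*\ge1/K$, the error term is at most $2^{-1.8K}I(r_*)$. If $r_*<1/K$, we use instead that each set in the support of $c$ has two elements outside $T$:
\[
 \phi_c(r)\le2^{14}p'^2\bigl((1+r_*)^K-1-Kr_*\bigr)\le2^{-1.8K}I(r_*).
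\]
So we may take $a_i=p'^2/(pK\rho_i\ln2)+2^{-1.8K}\ind_{\{i\notin T\}}$. The cost is at most $p'^2/(p\ln2)+K2^{-1.3K}\le(1+2^{-K/4})/\alpha_0$.
\end{proof}

\subsection{The total cost}
Assume the hypotheses of Theorem~\ref{thm:main}, and put
\[
 s=uN,\qquad x_0=\tfrac14\alpha^{-1/(K-2)},\qquad \eps_0=2^{-(1-\beta)K/10}.
\]
Both $\ln(1/u)$ and $\ln(1/x_0)$ are $O(K^2)$, and
\begin{equation}\label{eq:ratio}
 \frac{M_*}{x_0N}=4\alpha_0^{K/(K-1)}\alpha^{1/((K-1)(K-2))}=O\bigl(2^{(1+\beta)K}\bigr).
\end{equation}

\begin{lemma}\label{lem:counts}
W.h.p.\ the following hold.
\begin{enumerate}
\item If $|U|\le x_0N$, at most $K^3|U|$ edges have at least $K-1$ entries in $U$.
\item If $U\subseteq W$ and $|U|\le s/4$, at most $K^3|W|$ edges lie inside $W$ and have at least $K-1$ entries in $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), let $|U|=k=xN$. The count is binomial with mean at most $K\alpha x^{K-2}k\le Kkx/(4x_0)$. The union bound for this $k$ is at most
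\[
 (e/x)^k\bigl(x/(4x_0)\bigr)^{K^3k}\le\bigl(x/(2x_0)\bigr)^k,
\]
because $\ln(1/x_0)=O(K^2)$. These terms sum to $o(1)$.

For (2), part (1) handles $|W|\le x_0N$. For $|W|=k>x_0N$ there are $e^{O(K^2k)}$ pairs $(U,W)$. The count has mean at most $K\alpha(u/4)^{K-1}k\le k$, so it exceeds $K^3k$ with probability at most $e^{-K^3k}$.
\end{proof}

\begin{lemma}\label{lem:prices}
W.h.p., for every sublist $G$ with $|G|\le(1-\eps_0)M_*$ and every $\rho\in(0,\infty)^N$ with $\sum_v\rho_v=s$,
\[
 \sum_{e\in G}f(\rho_e)\le(1-\tfrac34\eps_0)M_* .
\]
\end{lemma}
\begin{proof}
Put $y_0=2^{-K/4}$. Split $G$ into three classes according to the two smallest prices on an edge.

\emph{Edges with $\rho_{[1]}\ge y_0$ and $\rho_{[2]}\le4$.} Define $\rho'$ by replacing prices below $y_0$ by zero and rounding the others up to multiples of $y_0^2$. Then $\sum_v\rho'_v\le(1+y_0)s$. There are $\exp(O(K^22^{K/2}s))$ possible vectors $\rho'$, since $\rho'/y_0^2$ is a nonnegative integer vector with sum at most $2^{K/2+1}s$. On this class,
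\[
 f(\rho_e)\le1-1/K+X_e,\qquad X_e=\bigl(\min\{g(\rho'_e),32\}-1+1/K\bigr)_+ .
\]
Bernoulli's inequality gives $X_e\le g(\rho'_e)^K/K$. For fixed $\rho'$, the sum of $X_e$ over all of $\cH$ therefore has mean at most $(1+y_0)^KM_*/K$. By Bernstein's inequality, it exceeds its mean by $2^{-K/5}M_*$ with probability $\exp(-\Omega(2^{3K/5}s))$. After a union bound over $\rho'$, this class contributes at most
\[
 (1-1/K)|G|+M_*/K+O(2^{-K/5}M_*).
\]

\emph{Edges with $\rho_{[1]}<y_0$ and $\rho_{[2]}\le4$.} Each has $f(\rho_e)\le16\sqrt{y_0}$. The contribution is $O(2^{-K/8}M_*)$.

\emph{Edges with $\rho_{[2]}>4$.} Let $U_y=\{v:\rho_v>y\}$, so that $\int_0^\infty|U_y|\,dy=s$ and $|U_4|\le s/4$. Lemma~\ref{lem:counts}(2), applied to $U_4\cap U_y\subseteq U_y$, shows that at most $K^3|U_y|$ edges of this class have $\rho_{[1]}>y$. By Lemma~\ref{lem:counts}(1) and $|G|\le M_*$, at most $\max\{K^3,M_*/(x_0N)\}|U_y|$ of them have $\rho_{[2]}>y$. Integrating over $y$ and using~\eqref{eq:ratio}, the sums over this class satisfy
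\[
 \sum\rho_{[1]}\le K^3s,\qquad\sum\rho_{[2]}=O\bigl(2^{(1+\beta)K}s\bigr).
\]
By Cauchy--Schwarz the contribution is $O(K^{3/2}2^{-(1-\beta)K/2}M_*)$.

The three error terms are negligible compared with $\eps_0M_*$ for large $K$.
\end{proof}

\begin{proposition}\label{prop:light}
W.h.p.\ every sublist $G$ with $|G|\le(1-\eps_0)M_*$ is $(\eps_0/4)$-light.
\end{proposition}
\begin{proof}
Let $\mathcal L$ be the set of $\ell\in[0,\infty)^N$ for which some profiles satisfy $\sum_{e\in G}\phi_{c^e}(r_e)\le\sum_v\ell_vI(r_v)$ on $[0,1]^N$. This set is closed under increasing coordinates. It is convex because profiles form a convex set and $\phi_c(r)$ is convex in $c$ for $r\ge0$.

Summing the charges of Lemma~\ref{lem:clause} and applying Lemma~\ref{lem:prices}, we find for every strictly positive $\rho$ some $\ell\in\mathcal L$ with
\begin{equation}\label{eq:cheap}
 \langle\rho,\ell\rangle\le(1-\eps_0/2)\langle\rho,\ind\rangle .
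\end{equation}
Suppose $(1-\eps_0/4)\ind\notin\mathcal L$. A separating hyperplane gives a nonzero $\rho\ge0$ with $\langle\rho,\ell\rangle\ge(1-\eps_0/4)\langle\rho,\ind\rangle$ on $\mathcal L$. This contradicts~\eqref{eq:cheap} for $\rho+t\ind$ with $t>0$ small.
\end{proof}

\section{Light subformulas are almost satisfiable}\label{sec:almost}
In this section and the next, fix $K\ge100$, $\alpha>0$, and $\eps\in(0,1)$. Constants may depend on these three numbers.

\subsection{Properties of the edge list}
\begin{lemma}\label{lem:sparse}
There are $\gamma_0,C_0>0$ such that, for every sufficiently large fixed $D$, the following hold w.h.p.
\begin{enumerate}
\item Any $j\le\gamma_0N$ edges cover at least $(K-2)j$ variables. Consequently each of these edges can be given $K-2$ of its variables, with no variable given twice.
\item Every set $U$ of variables meets at most $C_0\sqrt{|U|N}$ edges.
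\item At most $e^{-D}N$ variables have degree greater than $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The covering statement fails for a given $j$ with probability at most $\binom Mj\binom{Kj}{2j}(Kj/N)^{2j}\le(O(j/N))^j$. Sum over $j$, and use Hall's theorem for the consequence. The empirical degree distribution and its second moment converge in probability to those of $\operatorname{Poisson}(K\alpha)$. This gives (3), and (2) follows by Cauchy--Schwarz.
\end{proof}

A \emph{rule} assigns to each initial segment $(e_1,\dots,e_t)$ a function $\psi_t:[N]^K\to[0,1]$. It is \emph{$\zeta$-small} if these functions always have average at most $\zeta$.

\begin{lemma}\label{lem:rules}
For $C,\theta>0$ there is $\zeta>0$ with the following property. Given a deterministic family of at most $e^{CN}$ rules, all $\zeta$-small, with probability at least $1-e^{-N}$ each of them satisfies $\sum_{t<M}\psi_t(e_{t+1})\le\theta N$.
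\end{lemma}
\begin{proof}
Put $b=(C+\alpha+1)/\theta$ and $\zeta=e^{-b}$. Given the past, $e^{b\psi_t(e_{t+1})}$ has mean at most $1+\zeta e^b=2$. Apply Markov's inequality and a union bound.
\end{proof}

Let $\Sigma$ be $\{\pm1\}$ or $\{\pm1\}^2$. For a probability measure $\nu$ on $\Sigma^N$, write $H(\nu)$ for its entropy, $\nu_v$ for its marginals, and $\nu_e$ for the law of $x_e$. Let $\nu_e^\otimes$ be the product of the $K$ marginals on $e$. Let $d_\nu(e)=\|\nu_e-\nu_e^\otimes\|$ be the total variation distance, and let $d(\nu)$ be its average over $e\in[N]^K$. \emph{Pinning} a set $T$ means sampling $\omega=x_T$ and passing to the conditional measure $\nu^\omega$. The next lemma is known~\cite{Mo,RT,CKPZ}.

\begin{lemma}[Pinning]\label{lem:pin}
For $\zeta>0$ there is $L$, independent of $N$, such that every $\nu$ has a set $T$ with $|T|\le L$ and $\E_\omega d(\nu^\omega)\le\zeta$.
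\end{lemma}
\begin{proof}
Let $v_1,v_2,\dots$ be independent uniform variables, and let $h_t$ be the average of $H(x_{v_{t+1}}\mid x_{v_1},\dots,x_{v_t})$. This is a nonincreasing sequence in $[0,\ln4]$. After pinning $v_1,\dots,v_t$, the relative entropy of $\nu^\omega_e$ with respect to the product of its marginals has average $\sum_{i<K}(h_t-h_{t+i})\le K(h_t-h_{t+K})$. For some $t\le L$ this is $O(1/L)$. Apply Pinsker's inequality.
\end{proof}

In the following inequality, the measure and the functions may depend on $\cH$ in any way.

\begin{lemma}[Entropy inequality]\label{lem:entropy}
For $B,\theta>0$ there is $\zeta>0$ such that w.h.p.\ the following holds. For every $\nu$ with $d(\nu)\le\zeta$ and all $f_1,\dots,f_M:\Sigma^K\to[-B,B]$,
\[
 H(\nu)+\sum_j\nu_{e_j}(f_j)\le\sum_vH(\nu_v)+\sum_j\ln\nu^\otimes_{e_j}(e^{f_j})+\theta N .
\]
\end{lemma}
\begin{proof}
Fix a small $\iota>0$ and finite $\iota$-nets for the measures on $\Sigma$ and for the functions $\Sigma^K\to[-B,B]$. Choose marginals $\pi_v$ and functions $f_j$ from these nets. There are at most $e^{CN}$ choices, with $C$ independent of $\zeta$. For each choice, let $\cC$ be the set of measures $\nu$ such that $\|\nu_v-\pi_v\|\le\iota$ for all $v$ and the function
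\begin{equation}\label{eq:rule}
 e\longmapsto\bigl(\|\nu_e-\pi_e^\otimes\|-K\iota\bigr)_+
\end{equation}
has average at most $\zeta$. The set $\cC$ is compact and convex, and does not depend on $\cH$. Every $\nu$ with $d(\nu)\le\zeta$ lies in one such set. Discard the empty ones.

Let $\Phi_t$ be the maximum over $\cC$ of $H(\nu)+\sum_{j\le t}\nu_{e_j}(f_j)$, attained at $\nu^t$. Then $\nu^t$ minimizes $\KL(\cdot\,\|\,Q)$ over $\cC$, where $Q(x)\propto\exp\sum_{j\le t}f_j(x_{e_j})$. Csisz\'ar's inequality~\cite{Cs} for minimizers over convex sets states that
\[
 \KL(\nu\,\|\,Q)\ge\KL(\nu\,\|\,\nu^t)+\KL(\nu^t\,\|\,Q)\qquad(\nu\in\cC).
\]
With $e=e_{t+1}$, the Gibbs variational principle now gives
\begin{align*}
 \Phi_{t+1}-\Phi_t
 &\le\max_\nu\bigl\{\nu_e(f_{t+1})-\KL(\nu\,\|\,\nu^t)\bigr\}
 =\ln\nu^t_e(\exp f_{t+1})\\
 &\le\ln\pi_e^\otimes(\exp f_{t+1})+\exp(2B)\,\|\nu_e^t-\pi_e^\otimes\|.
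\end{align*}
Evaluating~\eqref{eq:rule} at $\nu^t$ defines a $\zeta$-small rule. For small $\zeta$, Lemma~\ref{lem:rules} shows that the distances in the last line sum to at most $\iota N+K\iota M$, for all choices from the nets. Finally, $\Phi_0\le\max_{\nu\in\cC}\sum_vH(\nu_v)$. Sum over $t$ and undo the rounding. By uniform continuity, the total error is at most $\theta N$ if $\iota$ is small enough.
\end{proof}

\subsection{Robustness and clause weights}
For a large constant $D$ put
\[
 \gamma=e^{-D},\qquad\delta=\gamma_0/(8D^2),\qquad\kappa=\eps\delta^2/100 .
\]
As $D$ grows, $\sqrt\gamma/\kappa\to0$. We fix $D$ so large that the quantities $O(\sqrt\gamma)$ below are smaller than $\kappa/2$ and $\gamma_0$. To \emph{shorten} a clause is to delete its last $20$ literals.

\begin{definition}
A list of edges without repeated entries is \emph{$\xi$-robust} if it satisfies Lemma~\ref{lem:sparse}(2) and has the following property. Choose any signs, and shorten at most $\gamma N$ clauses. Then prescribe at most $\gamma N$ literals on distinct variables, so that no resulting clause contains two of these variables. For every such choice, some assignment makes the prescribed literals true, satisfies the shortened clauses, and violates at most $\xi N$ other clauses.
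\end{definition}

\begin{proposition}\label{prop:robust}
For every fixed $\xi\in(0,\alpha)$, w.h.p.\ every $\eps$-light sublist of $\cH$ is $\xi$-robust.
\end{proposition}
Note that $\gamma$ does not depend on $\xi$. The proof occupies the rest of this section. All high probability events used in it concern $\cH$ alone. Fix an $\eps$-light sublist $G$, together with signs, shortened clauses, and prescribed literals.

Let $U_0$ consist of the prescribed variables, all $K$ original variables of each shortened clause, and the variables of degree greater than $D$. Then $|U_0|=O(\gamma N)$. Starting from $U=U_0$, repeatedly add to $U$ all variables of an edge of $G$ that has at least four, but not all, of its variables in $U$. The first $j$ such edges cover at most $|U_0|+(K-4)j$ variables. By Lemma~\ref{lem:sparse}(1), the process stops after at most $|U_0|/2$ steps. Thus $|U|=O(\gamma N)$, and $O(\sqrt\gamma N)$ edges meet $U$.

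Give each edge of $G$ inside $U$ its own $K-2$ variables. At most $20$ of them have been deleted from its clause, and at most one of the others is prescribed. Hence some assignment to $U$ satisfies the prescribed literals and all clauses inside $U$, including the shortened ones.

Every other edge of $G$ has at least $K-3$ variables outside $U$. Call these its \emph{active} variables. They have degree at most $D$. It remains to satisfy all but $\xi N$ of these clauses through active variables.

Round the profiles in~\eqref{eq:light} to a fixed finite net, changing the left side by at most $\kappa N/2$. On edges meeting $U$, use instead the uniform profile on sets of at least four active positions. Write $c^j$ for the resulting profile of $e_j$, and $\phi_j=\phi_{c^j}$. Define $\eta$ by $\ln(1/\eta)=2(\alpha+1)/\xi$. If $z^j\in\{\pm1\}^K$ is the pattern falsifying clause $j$, put
\[
 w_j(x)=1-(1-\eta)\sum_Sc^j_S\prod_{i\in S}z^j_i\,x_{e_j(i)},\qquad x\in[-1,1]^N .
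\]
For edges outside $G$ or inside $U$, put $w_j=1$ and $\phi_j=0$; such edges have no active variables. We have $\eta\le w_j\le2$. For a remaining clause, $w_j=\eta$ when all its active literals are false. As functions of $K$ arguments, the weights belong to a fixed finite list. Since $\phi_j\le1$,
\begin{equation}\label{eq:A}
 \sum_j\phi_j(|r|_{e_j})\le(1-\eps)\sum_vI(r_v)+\kappa N\qquad(r\in[-1,1]^N).
\end{equation}

\begin{lemma}\label{lem:small}
If $m\in[-1,1]^N$ and $\|m\|_2^2\le\delta N$, then $\sum_j|w_j(m)-1|\le\|m\|_2^2/4$.
\end{lemma}
\begin{proof}
Let $X=\{v\notin U:m_v^2>1/(8D)\}$. If $e_j$ misses $X$, then $|w_j(m)-1|$ is at most $1/(8D)$ times the sum of $m_v^2$ over its active variables, because $|S|\ge4$. These edges contribute at most $\|m\|_2^2/8$.

At most $D|X|\le\gamma_0N$ edges meet $X$. Give them disjoint sets $O_j$ of $K-2$ variables. Each $S$ selects a subset $S'\subseteq O_j$ with $|S'|\ge2$, and each $S'$ arises from at most four sets $S$. By AM--GM and symmetry,
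\[
 |w_j(m)-1|\le40p\sum_{\substack{S'\subseteq O_j\\|S'|\ge2}}\frac1{|S'|}\sum_{v\in S'}m_v^2\le\frac{10}{K-2}\sum_{v\in O_j}m_v^2 .
\]
These edges also contribute at most $\|m\|_2^2/8$.
\end{proof}

\subsection{Removing correlated pairs}
A selected subformula may favor particular directions in the cube. We show that it suffices to exclude a bounded number of them. For $\sigma\in(0,1)$, fix a $\sigma$-net of the unit sphere of $\mathbb R^N$ with at most $(3/\sigma)^N$ points. An \emph{$(n,\sigma)$-slab} is a subset of $\{\pm1\}^N$ defined by at most $n$ conditions $|\langle x,y\rangle|\le2\sigma\sqrt N$ with $y$ in the net. For fixed $n$ and $\sigma$ there are $e^{O(N)}$ slabs. By Chebyshev's inequality, each has $(1-o(1))2^N$ elements. For $\tau\in[0,1]$ put
\[
 Y_\tau(\Omega)=4^{-N}\sum_{\substack{x,y\in\Omega\\\langle x,y\rangle\ge\delta N/2}}\prod_j\bigl(1-\tau+\tau w_j(x)w_j(y)\bigr).
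\]

\begin{lemma}\label{lem:slab}
There are constants $n,\sigma$ such that w.h.p.\ every weight system constructed above has an $(n,\sigma)$-slab $\Omega$ with $Y_\tau(\Omega)\le e^{-4\kappa N}$ for all $\tau\in[0,1]$.
\end{lemma}
\begin{proof}
The logarithm of each product is $(4M/\eta^2)$-Lipschitz in $\tau$. So it suffices to find, for each $\tau$ in a finite grid, a slab with $Y_\tau\le e^{-5\kappa N}$, and to intersect these slabs. Fix $\tau$, put $k=\lceil1/\sigma\rceil$, and suppose that $Y_\tau(\Omega)>e^{-5\kappa N}$ for every $(k^2,\sigma)$-slab.

Let $\Omega_1$ be the whole cube. Given $\Omega_i$, let $\lambda_i$ be the probability measure on pairs proportional to the terms of $Y_\tau(\Omega_i)$, and put $\Gamma_i=\lambda_i(xx^{\mathsf T})=\lambda_i(yy^{\mathsf T})$. This matrix has trace $N$, so at most $1/\sigma$ eigenvalues exceed $\sigma N$. Form $\Omega_{i+1}$ by adding one condition for each corresponding unit eigenvector, using the nearest net point. For $x\in\Omega_{i+1}$,
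\[
 x^{\mathsf T}\Gamma_ix\le9\sigma^2N^2+\sigma N^2\le10\sigma N^2 .
\]
Let $\lambda$ and $\Gamma$ be the averages of $\lambda_i$ and $\Gamma_i$ over $i\le k$. It follows that $\operatorname{tr}\Gamma^2\le11\sigma N^2$. Define
\[
 \cF(\nu)=H(\nu)-N\ln4+\sum_j\nu\bigl(\ln(1-\tau+\tau w_j(x)w_j(y))\bigr).
\]
This functional is concave and $\cF(\lambda_i)=\ln Y_\tau(\Omega_i)$. Hence $\cF(\lambda)\ge-5\kappa N$.

Take $\zeta$ from Lemma~\ref{lem:entropy} with $B=2\ln(2/\eta)$ and error $\kappa N$. Pin $\lambda$ to precision $\theta\zeta$, where $\theta>0$ is small. This uses at most $L$ variables, with $L$ independent of $\sigma$. Then
\begin{equation}\label{eq:lowerF}
 \E_\omega\cF(\lambda^\omega)\ge-5\kappa N-L\ln4,
\end{equation}
and $d(\lambda^\omega)\le\zeta$ with probability at least $1-\theta$.

Let $a_v,b_v,r_v$ be the means of $x_v,y_v,x_vy_v$ under $\lambda^\omega$. We have $\PP(\omega)\,aa^{\mathsf T}\preceq\Gamma$, so $\E_\omega\|a\|_2^2\le4^L\sqrt{11\sigma}\,N$, and likewise for $b$. Also $\sum_vr_v\ge\delta N/2$, which gives $\eps\sum_vI(r_v)\ge12\kappa N$.

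The marginal at $v$ has entropy at most $\ln4-I(r_v)$. Expand $w_j(x)w_j(y)$ and take its mean under the product of the marginals. Terms in which the two factors use the same set $S$ total at most $\phi_j(|r|_{e_j})$. Every other nonconstant term contains a factor $a_v$ or $b_v$. The mean is therefore at most $1+\phi_j(|r|_{e_j})+3\sum(|a_v|+|b_v|)$, with the sum over active variables. If $d(\lambda^\omega)\le\zeta$, then Lemma~\ref{lem:entropy} and~\eqref{eq:A} give
\[
 \cF(\lambda^\omega)\le-10\kappa N+3D(\|a\|_1+\|b\|_1).
\]
In all cases $\cF(\lambda^\omega)\le M\ln4$. Averaging, we obtain
\[
 N^{-1}\E_\omega\cF(\lambda^\omega)\le-10(1-\theta)\kappa+\theta\alpha\ln4+6D\,2^L(11\sigma)^{1/4}.
\]
Choosing first $\theta$ and then $\sigma$ small contradicts~\eqref{eq:lowerF}.
\end{proof}

\subsection{Inserting the clauses in random order}
\begin{proof}[Proof of Proposition~\ref{prop:robust}]
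Fix the slab $\Omega$ of Lemma~\ref{lem:slab}. Then choose a uniform permutation $\pi$ of $[M]$, and put
\[
 W_t=\prod_{i\le t}w_{\pi(i)},\qquad Z_t=2^{-N}\sum_{x\in\Omega}W_t(x).
\]
Let $\mu_t$ be the probability measure on $\Omega$ proportional to $W_t$. Let $\theta>0$ be small, and take $\zeta$ from Lemma~\ref{lem:entropy} with $B=\ln(2/\eta)$ and error $\theta N$. Pin each $\mu_t$ to a precision $\zeta'\le\theta\zeta$, using at most $L$ variables chosen as a deterministic function of $\mu_t$. Let $m^\omega$ be the mean of $\mu_t^\omega$, and put
\[
 \Delta_t=\E_\omega\,d_{\mu_t^\omega}(e_{\pi(t+1)}),\qquad Q_t=3\theta N-\ln Z_t .
\]

\emph{Step 1: the next edge is nearly uncorrelated.} A slab and a sequence of $M$ weights from the finite list determine the $\zeta'$-small rule $e\mapsto\E_\omega d_{\mu_t^\omega}(e)$. There are at most $e^{CN}$ such rules, with $C$ independent of $\zeta'$. Choose $\zeta'$ small enough for Lemma~\ref{lem:rules}. By exchangeability and Markov's inequality, w.h.p.\ the conclusion of that lemma holds for all but an $e^{-N/2}$ fraction of the reorderings of $\cH$. Consequently
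\begin{equation}\label{eq:fresh}
 \sum_t\E_\pi\Delta_t\le2\theta N .
\end{equation}

\emph{Step 2: $Q_t$ controls the means.} A binomial subset of $[M]$ with parameter $t/M$ has size $t$ with probability at least $1/(M+1)$. Thus
\[
 \E_\pi\bigl[Z_t^2\,\mu_t^{\otimes2}(\langle x,y\rangle\ge\delta N/2)\bigr]\le(M+1)Y_{t/M}(\Omega).
\]
Outside an exponentially small set of permutations, the quantity in brackets is at most $e^{-3\kappa N}$ for every $t$. For these permutations we claim that
\begin{equation}\label{eq:means}
 \E_\omega\|m^\omega\|_2^2\le Q_t/\kappa .
\end{equation}
This is trivial if $Z_t<e^{-\kappa N}$. Otherwise $\mu_t^{\otimes2}(\langle x,y\rangle\ge\delta N/2)\le e^{-\kappa N}$. Call $\omega$ \emph{good} if $\mu_t(\omega)\ge\theta2^{-L}$ and $d(\mu_t^\omega)\le\zeta$. The other values have total mass at most $2\theta$. For good $\omega$,
\[
 \|m^\omega\|_2^2=(\mu_t^\omega)^{\otimes2}(\langle x,y\rangle)\le\delta N .
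\]
Lemmas~\ref{lem:entropy} and~\ref{lem:small} then give
\begin{align*}
 \ln\bigl(Z_t\mu_t(\omega)\bigr)&=H(\mu_t^\omega)-N\ln2+\mu_t^\omega(\ln W_t)\\
 &\le-\sum_vI(m_v^\omega)+\sum_{i\le t}\ln w_{\pi(i)}(m^\omega)+\theta N
 \le-\tfrac14\|m^\omega\|_2^2+\theta N .
\end{align*}
For large $N$ this yields $\|m^\omega\|_2^2\le4(Q_t-\theta N)$ for good $\omega$. The other values contribute at most $2\theta N$ to the average, which proves~\eqref{eq:means}.

\emph{Step 3: the means control the increment.} Put $j=\pi(t+1)$. Jensen's inequality and $\eta\le w_j\le2$ give
\[
 Q_{t+1}-Q_t=-\ln\mu_t(w_j)\le\eta^{-1}\E_\omega|w_j(m^\omega)-1|+2\eta^{-1}\Delta_t .
\]
Here $|w_j(m)-1|$ is at most the sum of $m_v^2$ over the active variables of $e_j$. Suppose $M-t\ge\xi N/2$. Given $\pi(1),\dots,\pi(t)$, the index $j$ is uniform among the remaining indices, so this sum has mean at most $2D\|m\|_2^2/(\xi N)$. By~\eqref{eq:means},
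\[
 \E_\pi Q_{t+1}\le(1+C_1/N)\,\E_\pi Q_t+2\eta^{-1}\E_\pi\Delta_t+o(1),\qquad C_1=\frac{2D}{\eta\kappa\xi}.
\]
The term $o(1)$ accounts for the exceptional permutations, on which $|Q_t|=O(N)$.

We have $Q_0=3\theta N+o(1)$. Iterating up to $t=\lceil M-\xi N/2\rceil$ and using~\eqref{eq:fresh}, we get
\[
 \E_\pi Q_t\le e^{C_1\alpha}(4+4/\eta)\,\theta N .
\]
Neither $C_1$ nor $\eta$ depends on $\theta$, so we may choose $\theta$ to make this at most $N$. Then $W_t(x)\ge e^{-N}$ for some $\pi$ and $x$. If $V$ of the factors equal $\eta$, then $\eta^V2^M\ge e^{-N}$, and hence $V\le\xi N/2$. At most $\xi N/2$ clauses were not inserted. Combining $x$ outside $U$ with the assignment already chosen on $U$ completes the proof.
\end{proof}

\section{From few violations to none}\label{sec:exact}
A violated clause has all its literals false. We use this to show that a large family of unsatisfiable formulas can be modified slightly so as to force linearly many violations.

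\begin{proposition}\label{prop:exact}
For every $A>0$ there is $\xi\in(0,\alpha)$ such that the following holds for large $N$ and every $M'\le M$. At most $e^{-AN}(2N)^{KM'}$ unsatisfiable formulas with $M'$ clauses have a $\xi$-robust edge list.
\end{proposition}
\begin{proof}
A \emph{system of type $(a,b)$} consists of a list of $M'-a$ \emph{long} clauses of width $K$, a list of $a$ \emph{short} clauses of width $K-20$, and a list of $b$ prescribed literals on distinct variables. We require that no clause contain two prescribed variables, and that the short clauses can be extended to width $K$ so that the whole edge list is $\xi$-robust. The \emph{density} of a family of systems of this type is its size divided by $(2N)^{KM'-20a+b}$. It is at most one.

An assignment is \emph{feasible} if it satisfies the short clauses and the prescribed literals. Let $V$ be the least number of long clauses violated by a feasible assignment, with $V=\infty$ if there is none. By robustness,
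\begin{equation}\label{eq:Vbound}
 V\le\xi N\qquad\text{whenever }a,b\le\gamma N .
\end{equation}

Suppose $V=k\ge1$. For a long clause $j$, let $\cC_j$ be the set of feasible assignments violating at most $k-1$ long clauses other than $j$. These are exactly the optimal assignments that violate $j$. Call $j$ \emph{pivotal} if $\cC_j\ne\emptyset$. There are at least $k$ pivotal clauses. For pivotal $j$, let $B_j$ be the set of literals that are false throughout $\cC_j$. This set contains every literal of $j$, but it is determined by $k$ and the system with $j$ removed.

Say that a system \emph{reaches $(k,n)$} if $V>k$, or if $V=k$ and at most $n$ clauses are pivotal. If the proposition fails, there is a family of type $(0,0)$ and density greater than $e^{-AN}$ whose members reach $(1,M)$. We modify this family as long as $k\le\xi N$.

If $n<k$, every member has $V>k$, and we replace $(k,n)$ by $(k+1,M)$. Otherwise put
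\[
 q=(k/N)^{1/10},\qquad n'=(1-q/16)n .
\]
Call a pivotal clause \emph{thin} if $|B_j|\le qN$. At least a third of the family falls under one of the following cases, and we keep only those members.

\emph{Case 1: the system reaches $(k,n')$.} Replace $n$ by $n'$.

\emph{Case 2: $V=k$, and at most half of the pivotal clauses are thin.} Call a literal \emph{allowed} if its variable is not prescribed and shares no clause with a prescribed variable. By Lemma~\ref{lem:sparse}(2), which is part of robustness, the number of excluded variables is at most
\begin{equation}\label{eq:excluded}
 b+KC_0\sqrt{bN}\le qN/2 .
\end{equation}
This inequality is verified below. A uniform literal is then allowed and in $B_j$ with probability at least $q/4$, for each pivotal $j$ that is not thin. By averaging, at least a $q/16$ fraction of all literals are allowed and lie in $B_j$ for at least a $q/16$ fraction of the pivotal $j$.

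Append such a literal to the prescribed list, in all possible ways. This only removes feasible assignments, and it removes all of $\cC_j$ when the literal lies in $B_j$. The new systems therefore reach $(k,n')$. The density is multiplied by at least $q/48$. Replace $n$ by $n'$.

\emph{Case 3: $V=k$, and more than half of the pivotal clauses are thin.} In all possible ways, shorten one thin clause and move it to the end of the short list. A feasible assignment of the new system is feasible for the old one and violates the same long clauses. So the new system still reaches $(k,n)$.

Each old system gives at least $k/2$ choices. Conversely, a new system determines $B_j$, by deleting its last short clause. The old system is then recovered from a position in the long list and $20$ literals of $B_j$. The density is therefore multiplied by at least
\[
 \frac13\cdot\frac k2\cdot\frac{(2N)^{20}}{M(qN)^{20}}\ge\frac{N^2}{Mk}\ge\frac1{\alpha\xi}.
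\]

It remains to count the steps. For each $k$, Cases 1 and 2 occur at most $1+16q^{-1}\ln(M/k)=O((N/k)^{1/5})$ times. Thus $b=O(N(k/N)^{4/5})$ at level $k$, and the left side of~\eqref{eq:excluded} is $O(N(k/N)^{2/5})$. For small $\xi$, this proves~\eqref{eq:excluded} and gives $b\le\gamma N$ throughout. In total these two cases lower the logarithm of the density by at most
\[
 \sum_{k\le\xi N}O\bigl((N/k)^{1/2}\bigr)=O(\sqrt\xi\,N)\le N .
\]
Since the density never exceeds one, the number $a$ of steps of Case 3 satisfies $a\ln(1/(\alpha\xi))\le(A+1)N$. For small $\xi$ this gives $a\le\gamma N$. The process therefore ends with a nonempty family in which $a,b\le\gamma N$ and $V>\xi N$. This contradicts~\eqref{eq:Vbound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Take $\xi$ from Proposition~\ref{prop:exact} with $A=(K+1)\alpha$. Fix $M'$ positions of $\cH$. The probability that their edges form a $\xi$-robust list with some unsatisfiable choice of signs is at most $e^{-AN}2^{KM'}$. The sum over all sets of positions is at most $2^{(K+1)M}e^{-AN}=o(1)$. So w.h.p.\ every $\xi$-robust sublist is satisfiable for all signs. Now apply Proposition~\ref{prop:robust}.
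\end{proof}

\section{Constructions of small cores}\label{sec:upper}
\subsection{Induced subformulas}
\begin{proof}[Completion of Theorem~\ref{thm:main} and Corollary~\ref{cor:critical}]
The lower bound follows from Proposition~\ref{prop:light} and Theorem~\ref{thm:criterion}. For the upper bound, fix a small $\iota>0$ and keep the clauses inside the first $\lfloor(1-\iota)uN\rfloor$ variables. W.h.p.\ there are $(1+o(1))(1-\iota)^KM_*\le M_*$ of them. Given their edges, the logarithm of the expected number of solutions on these variables is
\[
 (1-\iota)uN\ln2\,\Bigl(1+(1-\iota)^{K-1}\frac{\ln(1-p)}p+o(1)\Bigr).
\]
Since $\ln(1-p)<-p$, this tends to $-\infty$ if $\iota$ is small enough.

For the corollary, extend $F$ to $\lfloor\alpha_0N\rfloor$ clauses and apply the theorem with $\beta=1/11$. Every core has at least $(1-2^{-K/11})\alpha_0N\ge(1-2^{-K/11})M$ clauses.
\end{proof}

\subsection{Pairs and chains}
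Fix a set $U$ of variables. A \emph{chain} consists of clauses
\[
 A_0\vee v_1,\quad\bar v_1\vee A_1\vee v_2,\quad\dots,\quad\bar v_{t-1}\vee A_{t-1}\vee v_t,\quad\bar v_t\vee A_t,
\]
where the $v_i$ lie outside $U$ and the $A_i$ are disjunctions of literals on $U$. An assignment to $U$ falsifying every $A_i$ has no extension satisfying the chain.

Suppose that each chain has at most $w$ literals on $U$, and that we find $2^w|U|$ chains with no common clause, without inspecting the signs on $U$. The expected number of assignments to $U$ that survive all of them is at most
\begin{equation}\label{eq:chains}
 2^{|U|}(1-2^{-w})^{2^w|U|}\le(2/e)^{|U|}.
\end{equation}
So their union is unsatisfiable w.h.p.\ if $|U|\to\infty$. A set $U$ of size about $N\alpha^{-1/(K-2)}$ also underlies the Davis--Putnam refutations of~\cite{BKPS}. Here the aim is to use few clauses.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
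(1) Define $x$ by $\alpha^2x^{2K-3}=4^K$, so that $x=2^{-\Omega(K^2)}$, and let $|U|=\lfloor xN\rfloor$. Consider the clauses consisting of a given literal outside $U$ and $K-1$ literals on $U$. Their number is asymptotically Poisson with mean $\lambda=K\alpha x^{K-1}/2$, and $\lambda^2=K^24^{K-1}x\le1$. The counts for different literals are asymptotically independent. By Chebyshev's inequality, w.h.p.
\[
 (1+o(1))(1-x)(1-e^{-\lambda})^2N\ge4^{K-1}|U|
\]
variables have such a clause for both signs. Each gives a chain with $t=1$ and $w=2K-2$. By~\eqref{eq:chains}, $\core(F)\le4^KxN$ w.h.p. Finally,
\[
 \frac{4^KxN}{M_*}=O\bigl(2^K\alpha^{-1/((K-1)(2K-3))}\bigr)=O\bigl(2^{-(\beta/2-1)K}\bigr),
\]
with absolute implied constants.

(2) Constants now depend on $K$. The lower bound is the standard one~\cite{CS,BKPS}. By Hall's theorem, a core contains, for some $j\ge1$, a set of $j$ clauses inside a set of $j$ variables. The expected number of such configurations is at most
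\[
 \binom Nj\binom Mj(j/N)^{Kj}\le\bigl(e^2\alpha(j/N)^{K-2}\bigr)^j .
\]
The sum over $j\le N\alpha^{-1/(K-2)}/20$ is $o(1)$, because $\alpha=o(N^{K-2})$.

For the upper bound, put
\[
 t=\lceil\sqrt{\ln\alpha}\,\rceil,\qquad b=2^{(K+2)t},\qquad|U|=xN=\lceil bN\alpha^{-1/(K-2)}\rceil,\qquad J=2^{Kt}|U| .
\]
Then $\alpha x^{K-2}\ge b$ and $bx=o(1)$. Choose disjoint layers $V_1,\dots,V_t$ outside $U$, each of size $n=\lfloor N/(2t)\rfloor$. We look for chains with $v_i\in V_i$. For large $N$ they have at most $Kt$ literals on $U$.

Use only a Poisson number of clauses with mean $M/2$. Call $v\in V_1$ a \emph{start} if some clause $A_0\vee v$ is present, and define \emph{ends} in $V_t$ and \emph{links} between consecutive layers in the same way. These events are independent. A start or end has probability $\Omega(bx)$, and a link has probability $\Omega(b/N)$. W.h.p.\ there are $\Omega(b|U|/t)\ge2^{t+1}J$ starts.

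Put $\ell=\lceil t/(bx)\rceil$ and $\ell_i=\min\{\ell,4^{t(i-1)}\}$. Then $\ell_1=1$, and $\ell_t=\ell$ because $4^{t(t-1)}\ge\alpha\ge\ell$. Run one trial from each of $2^{t+1}J$ starts in turn. Given $\ell_i$ selected variables of $V_i$, a trial exposes their outgoing links and selects $\ell_{i+1}$ linked variables of $V_{i+1}$ that were never selected before. It fails if there are too few. It succeeds if its selection in $V_t$ contains an end.

All trials together select at most $2^{t+1}J\ell=O(t2^{-t}N)=o(n)$ variables in each layer. At each step, given the past, the number of available linked variables is therefore binomial with mean $\Omega(\min\{n,\ell_ib/t\})\ge10\ell_{i+1}$. The last selection contains an end with probability $1-e^{-\Omega(t)}$. So each of the $t$ steps succeeds with conditional probability at least $1/2$, and w.h.p.\ at least $J$ trials succeed.

Successful trials give chains with no common clause, and no sign on $U$ has been inspected. By~\eqref{eq:chains}, w.h.p.\ $\core(F)\le(t+1)J=N\alpha^{-1/(K-2)}e^{O(t)}$.
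\end{proof}

\section{Discussion}
\subsection{The change of structure}
Induced subformulas are nearly optimal for $\log_2\alpha\le\beta K^3$ with $\beta<1$, and pairs of clauses do better for $\beta>2$. We do not locate the change within this interval. The restriction $\beta<1$ is needed only for the third class in Lemma~\ref{lem:prices}, where a clause has $K-1$ expensive variables and one that may be cheap. This is also the shape of the clauses in the pair construction. For growing density, the exponent is determined, but it remains open whether the factor $\exp(O(\sqrt{\ln\alpha}))$ is necessary.

\subsection{Growing width}
All our results concern fixed $K$. The redundancy theorem of~\cite{LZ} concerns $K\ge\log_2N-O(1)$, where $M=\Omega(N^2)$. It is natural to ask whether the analogue of Corollary~\ref{cor:critical} holds there. Our proof does not decide this, because Lemma~\ref{lem:rules} and Proposition~\ref{prop:exact} both use $M=O(N)$.

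\section{Conclusion}
For large fixed $K$ and fixed densities from $2^K\ln2$ to $2^{\beta K^3}$ with $\beta<1$, the smallest core of random $K$-SAT has nearly the size of an induced subformula at the first moment bound. Near the satisfiability threshold, almost the whole formula is therefore needed for the contradiction. At much higher densities, clauses joined through variables of low degree give smaller cores, and the exponent of the density changes from $1/(K-1)$ to $1/(K-2)$.

\end{document}
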